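\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\cen}{cen}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\tr}{tr}
\newcommand{\COR}{\mathrm{COR}}

\title{On the Split Rank of Arbitrary Formulations of the\\ Cut and Traveling Salesman Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper we ask whether the number of rounds of split cuts needed to solve a combinatorial problem can be made small by reformulating the problem. A formulation may use arbitrary auxiliary variables, integer or continuous, and arbitrary real coefficients. Formulations of rank zero are the usual extended formulations, and the matching polytope shows that rank one is already exponentially more powerful. We prove that every mixed-integer linear formulation of the cut polytope of $K_n$ with size $N$ and split rank $r$ satisfies $(r+1)\log N = \Omega(\sqrt n)$. For mixed-integer semidefinite formulations we prove the bound $\Omega(n^{1/3})$. Similar bounds follow for traveling salesman and stable set polytopes, and all of them extend to $t$-branch split cuts and $t$-dimensional lattice cuts with the loss of a factor $t^3$. Therefore every polynomial-size formulation of these problems needs $n^{\Omega(1)}$ rounds of such cuts. No complexity-theoretic assumption is used.
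\end{abstract}

\section{Introduction}

The rank of a relaxation with respect to a family of cutting planes is a standard measure of how far the relaxation is from its integer hull. Let $P \subseteq \R^d$ be a convex set, and let $I \subseteq \{1,\ldots,d\}$ index the integer variables. An inequality is a \emph{split cut} for $P$ if, for some $q \in \Z^d$ supported on $I$ and some $q_0 \in \Z$, it holds at every $x \in P$ outside the strip $q_0 < q^\top x < q_0+1$. Adding all split cuts at once produces the \emph{split closure} $SC(P)$ of Cook, Kannan, and Schrijver \cite{cks}. We write $SC^r(P)$ for the result of $r$ such rounds. The \emph{split rank} is the number of rounds needed to reach the convex hull of the feasible solutions.

With $n$ binary variables, $n$ rounds always suffice \cite{balas}, and they can be necessary \cite{cl}. Dash and Dubey \cite{dd} showed that linear rank occurs even for polytopes with $O(n)$ inequalities, namely the Tseitin polytopes of expander graphs. Their bound also holds for the stronger $t$-branch split cuts \cite{lr} and $t$-dimensional lattice cuts \cite{dgm}. For Gomory-Chv\'atal (GC) cuts, lower bounds for the standard relaxations of several combinatorial problems go back to Chv\'atal, Cook, and Hartmann \cite{cch}.

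Each of these bounds concerns one way of writing a problem down, and it may disappear when the problem is written differently. The Tseitin polytope of a graph $G=(V,E)$ with $|V|$ odd models the sets of edges that have odd degree at every vertex. Suppose that we introduce an integer variable $z_v$ and the equation $\sum_{e \ni v} x_e = 2z_v+1$ for each vertex $v$. These equations imply $\sum_e x_e - \sum_v z_v = |V|/2$, so one split now proves infeasibility. Continuous variables can help as well. Bodur, Dash, and G\"unl\"uk \cite{bdg} showed that \emph{every} mixed 0-1 set has an extended formulation with few variables, though possibly very many inequalities, whose split closure is integral. The effect of additional binary variables is studied in \cite{dgh}. One is thus led to ask whether a problem such as maximum cut or the traveling salesman problem (TSP) has \emph{some} formulation of polynomial size and small split rank.

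For rank zero, this is the question of Yannakakis \cite{yan} on extended formulations. It was answered negatively by Fiorini, Massar, Pokutta, Tiwary, and de Wolf \cite{fmptw}, and for semidefinite programs by Lee, Raghavendra, and Steurer \cite{lrs}. These results extend at once to lift-and-project cuts, since $r$ rounds applied to a system of size $N$ can be described by a system of size $N^{O(r)}$. No such argument is available for split cuts. The usual formulation of the matching polytope has GC rank one \cite{edmonds}, and yet the matching polytope has exponential extension complexity \cite{rothvoss}. The closest earlier results for mixed-integer formulations are those of Hildebrand, Weismantel, and Zenklusen \cite{hwz} and of Cevallos, Weltge, and Zenklusen \cite{cwz}. The latter authors show that small formulations of the cut and TSP polytopes need $\Omega(n/\log n)$ integer variables, which places no restriction on formulations having $n$ or more of them. To our knowledge, no published result rules out a polynomial-size formulation of either polytope with split rank one.

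In this work, we show that every polynomial-size mixed-integer linear formulation of the cut polytope of $K_n$ has split rank $\Omega(\sqrt n/\log n)$. More generally, if a formulation has size $N$ and $t$-dimensional lattice rank $r$, then
\[ (1+rt^3)\log N = \Omega(\sqrt n). \]
The rank therefore remains polynomial when the size is $2^{n^\epsilon}$ and $t = n^\epsilon$, for a small constant $\epsilon>0$. That many rounds are needed even to recover the basic semidefinite relaxation. Allowing semidefinite constraints in the formulation does not remove the obstacle, as we then obtain the same inequality with $n^{1/3}$ in place of $\sqrt n$. Known reductions give polynomial bounds for TSP and stable set polytopes.

Our proof has two parts. The first is a way of certifying that a point survives $r$ rounds of cuts, which takes the place of the rounding property in \cite{dd} and assumes nothing about the meaning of the variables. We start from a finite set $Y$ of feasible solutions and move a short distance away from its centroid. If an integral linear form has a large range on $Y$, then the corresponding splits only shorten this distance. If it has a small range, then its level sets are described on $Y$ by polynomials of low degree, and we can treat them one at a time. The second part supplies $Y$. We show that, however the solutions are represented in a space of moderate dimension, there is an objective function whose nearly optimal solutions span a solution that is very far from optimal. Low-degree polynomials that vanish on the former must then vanish on the latter, and we move in the direction opposite to it.

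A natural question is whether $\sqrt n$ can be replaced by $n$. This would be optimal up to a logarithmic factor, since maximum cut has a compact formulation with $n$ binary variables. We leave this open. We also note that the violation we exhibit shrinks geometrically with the number of rounds, so our results concern rank and do not give integrality gaps of constant size.

Section \ref{sec:prelim} contains the definitions and the statements of the main results. The two parts of the proof are developed in Sections \ref{sec:cert} and \ref{sec:span}, and they are combined in Section \ref{sec:proof}.

\section{Preliminaries}\label{sec:prelim}

Logarithms are to base 2. Given $I \subseteq \{1,\ldots,d\}$, we call $x \in \R^d$ a \emph{mixed-integer point} if $x_i \in \Z$ for all $i \in I$. We call a matrix $\Pi \in \Z^{t \times d}$ \emph{admissible} if its columns outside $I$ are zero. The following closure is studied in \cite{dgm,dd}.

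\begin{definition}
For a convex set $P \subseteq \R^d$ and an admissible $\Pi \in \Z^{t\times d}$, let $P_\Pi = \conv\{x \in P : \Pi x \in \Z^t\}$. The \emph{$t$-dimensional lattice closure} $tLC(P)$ is the intersection of all these sets $P_\Pi$. We put $tLC^0(P) = P$ and $tLC^r(P) = tLC(tLC^{r-1}(P))$.
\end{definition}

The set $tLC^r(P)$ is convex, contains every mixed-integer point of $P$, and is monotone in $P$. It is contained in $SC^r(P)$, in the $r$th $t$-branch split closure, and in the $r$th GC closure. Lower bounds for lattice cuts therefore apply to all these families.

\begin{definition}
A \emph{formulation} of a polytope $Q$ is a triple $(P,I,\sigma)$, where $P \subseteq \R^d$ is convex, $I \subseteq \{1,\ldots,d\}$, and $\sigma$ is an affine map with
\[ Q = \conv\{\sigma(x) : x \text{ is a mixed-integer point of } P\}. \]
Its \emph{$t$-dimensional lattice rank} is the least $r \ge 0$ with $\sigma(tLC^r(P)) = Q$, or $\infty$ if there is none. Its \emph{split rank} is defined in the same way.

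Let $N \geq \max\{d,2\}$. We say that $P$, or the formulation, is \emph{linear of size $N$} if $P$ is defined by at most $N$ linear inequalities. It is \emph{semidefinite of size $N$} if $P = \{x : A(x) \succeq 0\}$ for an affine map $A$ into the symmetric matrices of order at most $N$.
\end{definition}

The data may be arbitrary real numbers, and the integer variables need not be bounded. Cuts are generated in the extended space, but only the projection is required to become exact. Observe that every vertex of $Q$ is the image of a mixed-integer point of $P$.

Our main results are about the \emph{correlation polytope} $\COR(n) = \conv\{\chi\chi^\top : \chi \in \{0,1\}^n\}$, which is contained in the cone of positive semidefinite matrices.

\begin{thm}\label{thm:lp}
There is a constant $c>0$ such that every linear formulation $(P,I,\sigma)$ of $\COR(n)$ with size $N$ and $t$-dimensional lattice rank $r$ satisfies
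\[ (1+rt^3)\log N \geq c\sqrt n. \]
The same inequality holds for every $r$ such that all matrices in $\sigma(tLC^r(P))$ are positive semidefinite.
\end{thm}

\begin{thm}\label{thm:sdp}
There is a constant $c>0$ such that every semidefinite formulation of $\COR(n)$ with size $N$ and $t$-dimensional lattice rank $r$ satisfies
\[ (1+rt^3)\log N \geq c\, n^{1/3}. \]
\end{thm}

For $r=0$ better bounds are known \cite{fmptw,bfps,pp}. The proof of Theorem \ref{thm:lp} uses no earlier lower bound on extension complexity. The proof of Theorem \ref{thm:sdp} uses a bound from the recent preprint of Pelleriti and Pokutta \cite{pp}, which we state in Section \ref{sec:proof}.

\begin{cor}\label{cor:main}
Consider a formulation of a polytope $Q$ with size $N$ and $t$-dimensional lattice rank $r$.
\begin{enumerate}
\item If $Q$ is the cut polytope of $K_n$, then $(1+rt^3)\log N$ is $\Omega(n^{1/2})$ in the linear case and $\Omega(n^{1/3})$ in the semidefinite case.
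\item If $Q$ is the TSP polytope of $K_n$, or the stable set polytope of a suitable graph on $n$ vertices, then $(1+rt^3)\log N$ is $\Omega(n^{1/4})$ in the linear case and $\Omega(n^{1/6})$ in the semidefinite case.
\end{enumerate}
\end{cor}
\begin{proof}
The cut polytope of $K_n$ is affinely equivalent to $\COR(n-1)$ \cite{desimone}. The polytopes in the second part have a face that maps affinely onto $\COR(n')$ with $n' = \Omega(\sqrt n)$ \cite{fmptw}. Write this face as $Q \cap H$ for a supporting hyperplane $H$. If $(P,I,\sigma)$ is a formulation of $Q$, then $P' = P \cap \sigma^{-1}(H)$ yields a formulation of the face, and hence of $\COR(n')$, of size $N+2$. Its rank is at most $r$ because $tLC^r(P') \subseteq tLC^r(P) \cap \sigma^{-1}(H)$. Now apply Theorems \ref{thm:lp} and \ref{thm:sdp}.
\end{proof}

We will need two classical facts. The first is the flatness theorem, with the bound of Kannan and Lov\'asz \cite{kl}. It is usually stated for full-dimensional sets, and a unimodular change of coordinates gives the following form.

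\begin{prop}\label{prop:flat}
There is a positive integer $C$ with the following property. Let $K \subseteq \R^t$ be a nonempty polytope without integer points whose affine hull is spanned by integer points. Then there is $q \in \Z^t$ with $0 < \max_{x \in K} q^\top x - \min_{x\in K} q^\top x \leq Ct^2$.
\end{prop}

For a nonempty finite set $Y \subseteq \R^d$, let $\cen(Y)$ be the centroid of $\conv(Y)$, taken with respect to volume in $\aff(Y)$. The second fact restates the Minkowski-Radon inclusion $-K \subseteq dK$, valid for convex bodies $K$ of dimension at most $d$ with centroid at the origin \cite{bf}.

\begin{prop}\label{prop:centroid}
For every $y' \in \conv(Y)$ and $0 \le \theta \le \frac1{d+1}$, there is $y'' \in \conv(Y)$ with $\cen(Y) = \theta y' + (1-\theta)y''$.
\end{prop}

\section{Certificates for rank}\label{sec:cert}

The rounding property in \cite{dd} places a half-integral point in $tLC(P)$ whenever certain points obtained by fixing a few of its coordinates lie in $P$. In an arbitrary formulation the coordinates have no special meaning. We will instead represent a point as an affine combination of feasible solutions, and restrict this combination to subsets described by polynomials of low degree. The same kind of conditioning underlies the Sherali-Adams hierarchy \cite{sa} and the theta bodies of finite sets \cite{gpt}.

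Let $Y \subseteq \R^d$ be finite and nonempty. For $Z \subseteq Y$, let $\deg_Y(Z)$ be the least degree of a polynomial on $\R^d$ that equals 1 on $Z$ and 0 on $Y \setminus Z$. Then $\deg_Y(Y)=0$, and multiplying polynomials shows that
\begin{equation}\label{eq:deg}
\deg_Y(Z') \leq \deg_Y(Z) + \deg_Z(Z') \qquad \text{for } Z' \subseteq Z \subseteq Y.
\end{equation}
For $w \in \R^Y$ we write $w(Z) = \sum_{y \in Z} w_y$. If $w(Z) > 0$, we put $\avg_w(Z) = \frac{1}{w(Z)}\sum_{y \in Z} w_y\, y$. The weights $w_y$ may be negative, so this point lies in $\aff(Z)$ but not necessarily in $\conv(Z)$.

\begin{definition}
Let $Y$ be a nonempty finite set of mixed-integer points of a convex set $P$. A vector $w \in \R^Y$ is a \emph{certificate of degree $D$} for $P$ if every nonempty $Z \subseteq Y$ with $\deg_Y(Z) \leq D$ satisfies $w(Z)>0$ and $\avg_w(Z) \in P$.
\end{definition}

From now on $h = 2Ct^3$, where $C$ is the constant in Proposition \ref{prop:flat}. The next lemma uses the recursive slicing along flat directions of Cevallos, Weltge, and Zenklusen \cite{cwz}. They count the slices, whereas we keep track of their degree.

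\begin{lemma}\label{lem:partition}
Let $Y$ be a nonempty finite set of mixed-integer points, and let $\Pi \in \Z^{t \times d}$ be admissible. Then $Y$ can be partitioned into nonempty sets $Z$ with $\deg_Y(Z) \leq h$ such that
\begin{equation}\label{eq:wide}
\text{for every } x \in \aff(Z) \text{ there is } y \in \conv(Z) \text{ with } \tfrac12\Pi(x+y) \in \Z^t.
\end{equation}
\end{lemma}
\begin{proof}
We prove the degree bound $2Ct^2j$ by induction on the dimension $j \le t$ of $\aff(\Pi Y)$. If $Y$ itself satisfies (\ref{eq:wide}), as it does when $j=0$, we use the partition with one part. Otherwise there is $x \in \aff(Y)$ such that $K = \frac12\Pi(x + \conv(Y))$ contains no integer point. We have $\aff(K) = \aff(\Pi Y)$ and $\Pi Y \subseteq \Z^t$, so Proposition \ref{prop:flat} applies to $K$ and yields a vector $q$.

The function $y \mapsto q^\top \Pi y$ is integer-valued and nonconstant on $Y$, and its values lie in an interval of length $2Ct^2$. By Lagrange interpolation, each of its nonempty level sets $Y' \subseteq Y$ has $\deg_Y(Y') \leq 2Ct^2$. Moreover, $\aff(\Pi Y')$ has dimension less than $j$. We partition each $Y'$ using the inductive hypothesis, and the degree bound follows from (\ref{eq:deg}).
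\end{proof}

We now show that a certificate yields a point that survives many rounds. The idea that a point protruding from the integer hull is only pulled back by a bounded factor in each round comes from the example of infinite split rank in \cite{cks}. The special role of splits whose two hyperplanes contain all the relevant integer points was identified in \cite{bcm}; see also \cite{cddf}.

\begin{thm}\label{thm:protect}
Let $P \subseteq \R^d$ be convex, let $w \in \R^Y$ be a certificate of degree $rh$ for $P$, and let $\epsilon_r = (2d+2)^{-r}$. Then
\[ \epsilon_r \avg_w(Y) + (1-\epsilon_r)\cen(Y) \in tLC^r(P). \]
\end{thm}
\begin{proof}
We use induction on $r$. For $r=0$ the claim is that $\avg_w(Y) \in P$, which holds by definition. Let $r \geq 1$, and write $P' = tLC^{r-1}(P)$ and $\epsilon = \epsilon_{r-1}$. Fix an admissible $\Pi$. Note that $\conv(Y) \subseteq P'_\Pi \subseteq P'$.

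Consider a part $Z$ of the partition in Lemma \ref{lem:partition}. By (\ref{eq:deg}), the restriction of $w$ to $Z$ is a certificate of degree $(r-1)h$. The inductive hypothesis gives
\[ x_Z := \epsilon \avg_w(Z) + (1-\epsilon)\cen(Z) \in P' \cap \aff(Z). \]
By (\ref{eq:wide}), there is $y_Z \in \conv(Z)$ with $\frac12\Pi(x_Z+y_Z) \in \Z^t$. As $P'$ is convex, we get $\frac12(x_Z+y_Z) \in P'_\Pi$. The numbers $w(Z)/w(Y)$ are positive and sum to one, so $P'_\Pi$ contains
\[ x' := \sum_Z \frac{w(Z)}{w(Y)} \cdot \frac{x_Z+y_Z}{2} = \frac{\epsilon}{2}\avg_w(Y) + \Big(1-\frac\epsilon2\Big)y', \]
where $y'$ is a point of $\conv(Y)$.

The point $y'$ depends on $\Pi$, and we remove this dependence using Proposition \ref{prop:centroid}. Let $\theta = \frac{1-\epsilon/2}{(d+1)(1-\epsilon_r)}$. Since $\epsilon_r \le \epsilon/2$, we have $\theta \le \frac{1}{d+1}$, and so $\cen(Y) = \theta y' + (1-\theta)y''$ for some $y'' \in \conv(Y)$. Then
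\[ \epsilon_r \avg_w(Y) + (1-\epsilon_r)\cen(Y) = \frac{1}{d+1}\,x' + \frac{d}{d+1}\,y'' \in P'_\Pi. \]
The point on the left is the same for every $\Pi$, so it belongs to $tLC(P')$.
\end{proof}

To use Theorem \ref{thm:protect} against a valid inequality, we need its slack on $Y$ to be exponentially smaller than its violation at $\avg_w(Y)$. Slack zero is of no use, because the inequality would then be tight on all of $\aff(Y)$. We will take $Y$ from a very thin slab.

\section{A spanning property of thin slabs}\label{sec:span}

Let $U_k = \{0,1,\ldots,2^k-1\}^k$ and $\eta = 1/32000$. We make no attempt to optimize constants. The goal of this section is the following result.

\begin{thm}\label{thm:span}
Let $k$ be sufficiently large and let $R \leq 2^{\eta k}$. Consider a family of at most $2^{\eta k}$ pairs $(\psi,\rho)$ of arbitrary maps $\psi : U_k \to \R^R \setminus\{0\}$ and $\rho : U_k \to \R$. Then there exist $\alpha \in \R^k$ and $u^* \in U_k$ with $\alpha^\top u^* = 1$ such that, for every pair in the family,
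\[ \psi(u^*) \in \spn\big\{\psi(u) : u \in U_k,\ (\alpha^\top u)^2 \leq 2^{-k},\ \rho(u) \geq \rho(u^*)\big\}. \]
\end{thm}

When $\psi$ records the cell of a partition that contains $u$, the statement amounts to saying that a thin slab meets large sets. Sampling results of this type for random equators of the sphere were proved by Klartag and Regev \cite{kr}. To handle general $\psi$, we combine a spectral estimate with the normalization of Forster \cite{forster}, a combination familiar from lower bounds on sign rank \cite{forster,rs}.

Throughout this section, $a$ and $v$ are independent random vectors, uniformly distributed on $[-1,1]^k$ and $[0,1)^k$, respectively.

\begin{lemma}\label{lem:fourier}
Let $k$ be sufficiently large. Let $f$ and $g$ be measurable maps from $[-1,1]^k$ and $[0,1)^k$ into the unit ball of a finite-dimensional Euclidean space. If $\langle f(a),g(v)\rangle = 0$ whenever $|a^\top v| < 2^{-k}$, then
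\[ \E\,\langle f(a),g(v)\rangle^2 \leq 2^{-8\eta k}. \]
Furthermore, the density of $a^\top v$ is at most $2$.
\end{lemma}
\begin{proof}
Define a finite measure $\nu$ on $\R$ by $\nu(J) = \E\big[\langle f(a),g(v)\rangle^2\, \mathbf 1_{\{a^\top v \in J\}}\big]$. We first bound its Fourier transform $\hat\nu(\xi) = \E\big[\langle f(a),g(v)\rangle^2 e^{i\xi a^\top v}\big]$. For a bounded measurable function $G : [0,1)^k \to \R$ and $\xi \neq 0$, Plancherel's theorem gives
\[ \E_a \big|\E_v\, G(v)e^{i\xi a^\top v}\big|^2 \leq 2^{-k}\int_{\R^k}\big|\E_v\, G(v)e^{i\xi a^\top v}\big|^2 da = \Big(\frac{\pi}{|\xi|}\Big)^k \E_v\, G(v)^2. \]
We have $\langle f,g\rangle^2 = \langle f\otimes f, g \otimes g\rangle$, and both tensors have norm at most one. Applying the last inequality to each coordinate of $g \otimes g$ and using the Cauchy-Schwarz inequality, we obtain
\begin{equation}\label{eq:decay}
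|\hat\nu(\xi)| \leq \min\big\{1, (\pi/|\xi|)^{k/2}\big\}.
\end{equation}
Let $\Delta = \lfloor k/2\rfloor - 2$. By (\ref{eq:decay}) and Fourier inversion, $\nu$ has a density $F$ with $\Delta$ continuous derivatives, and for $0 \le j \le \Delta$ we have
\begin{equation}\label{eq:deriv}
\sup_s |F^{(j)}(s)| \leq \frac1{2\pi}\int_\R |\xi|^j|\hat\nu(\xi)|\,d\xi \leq \pi^j\Big(\frac1{j+1} + \frac1{k/2-j-1}\Big) \leq 2\pi^j.
\end{equation}
So far we have not used the vanishing assumption. Taking $f=g=1$ and $j=0$ therefore proves the claim about the density of $a^\top v$.

Under the vanishing assumption, $F$ is zero in a neighborhood of the origin, and so are its derivatives. Taylor's theorem and (\ref{eq:deriv}) show that for $|s| \leq k/40$,
\[ |F(s)| \leq \frac{2(\pi|s|)^\Delta}{\Delta!} \leq 2\Big(\frac{e\pi|s|}{\Delta}\Big)^{\Delta} \leq 2^{1-\Delta}, \]
where we used $\Delta \geq 0.45k$ and $e\pi < 9$. For fixed $v$, the terms $a_iv_i$ are independent, have mean zero, and lie in $[-1,1]$. Hoeffding's inequality thus gives $\Pr[|a^\top v| > k/40] \leq 2e^{-k/3200}$. We conclude that
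\[ \E\,\langle f(a),g(v)\rangle^2 = \nu(\R) \leq \frac{k}{20}\,2^{1-\Delta} + 2e^{-k/3200} \leq 2^{-k/4000} \]
for large $k$.
\end{proof}

The next lemma is a known form of the normalization of Barthe \cite{barthe} and Forster \cite{forster}; for the passage to a subspace, see \cite{hklm}. We include a proof for completeness.

\begin{lemma}\label{lem:forster}
Let $X$ be a random vector in $\R^R\setminus\{0\}$ taking finitely many values. There are a subspace $W$ with $\Pr[X \in W]>0$ and an inner product on $W$ such that every unit vector $f \in W$ satisfies
\[ \E\Big[\mathbf 1_{\{X \in W\}}\frac{\langle f,X\rangle^2}{\langle X,X\rangle}\Big] \geq \frac1R. \]
\end{lemma}
\begin{proof}
Among the nonzero subspaces maximizing $\Pr[X \in W]/\dim W$, choose $W$ of least dimension $m$. Then $\Pr[X \in W]/m \geq 1/R$. Condition on $X \in W$, identify $W$ with $\R^m$, and scale the values of $X$ to unit length. It suffices to find an inner product for which the conditional expectation equals $1/m$.

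By the choice of $W$, every subspace $W' \subseteq W$ of dimension $m-j$, with $0<j<m$, satisfies $\Pr[X \notin W'] > j/m$. The set of such subspaces is compact and $X$ takes finitely many values. Hence there is $\kappa \in (0,1)$ with $\Pr[\mathrm{dist}(X,W') \geq \kappa] \geq j/m+\kappa$ for all such $j$ and $W'$.

We minimize $\Phi(B) = \E\ln(X^\top BX)$ over the positive definite matrices $B$ of determinant one. Let $\lambda_1 \geq \cdots \geq \lambda_m$ be the eigenvalues of $B$. Let $J$ be the least $j$ such that the projection of $X$ onto the span of the first $j$ eigenvectors has length at least $\kappa$. Then $X^\top BX \geq \kappa^2\lambda_J$, and $\Pr[J \leq j] \geq j/m+\kappa$ for $j<m$. Since $\sum_j \ln\lambda_j = 0$, we get
\[ \Phi(B) - 2\ln\kappa \geq \ln\lambda_m + \sum_{j<m}\Pr[J \leq j]\ln\frac{\lambda_j}{\lambda_{j+1}} \geq \kappa\ln\frac{\lambda_1}{\lambda_m}. \]
The sublevel sets of $\Phi$ are therefore compact, and a minimizer $B$ exists. The optimality condition is $\E[XX^\top/(X^\top BX)] = B^{-1}/m$, so the inner product $\langle x,y\rangle = x^\top By$ has the desired property.
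\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:span}]
For $v \in [0,1)^k$, let $u(v) = \lfloor 2^kv\rfloor \in U_k$. Fix a pair $(\psi,\rho)$, and abbreviate $\psi(u(v))$ and $\rho(u(v))$ to $\psi(v)$ and $\rho(v)$. For $B \subseteq [0,1)^k$ define
\[ V_a(B) = \spn\{\psi(v) : v \in B,\ |a^\top v| < 2^{-k}\}. \]
Each of the finitely many values of $\psi$ appears in this spanning set for an open set of vectors $a$. Anything determined by $V_a(B)$ is thus a measurable function of $a$.

We first claim that every measurable set $B$ of measure $\beta>0$ contains a point $v_B$ with
\begin{equation}\label{eq:block}
\Pr_a[\psi(v_B) \notin V_a(B)] \leq R\,2^{-8\eta k}/\beta.
\end{equation}
Apply Lemma \ref{lem:forster} to $\psi(v)$ with $v$ uniform on $B$, and choose $v_B \in B$ with $\psi(v_B) \in W$. We work with the resulting inner product on $W$. If $W \not\subseteq V_a(B)$, let $f(a)$ be a unit vector of $W$ orthogonal to $V_a(B) \cap W$, chosen as a function of that subspace. Otherwise let $f(a)=0$. Let $g(v) = \psi(v)/\|\psi(v)\|$ if $v \in B$ and $\psi(v) \in W$, and let $g(v)=0$ otherwise. If $|a^\top v|<2^{-k}$, then $g(v) \in V_a(B)\cap W$, and so $\langle f(a),g(v)\rangle=0$. Lemmas \ref{lem:forster} and \ref{lem:fourier} now give
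\[ \Pr_a[W \not\subseteq V_a(B)]\cdot\frac\beta R \leq \E\,\langle f(a),g(v)\rangle^2 \leq 2^{-8\eta k}, \]
which implies (\ref{eq:block}).

We next take $\rho$ into account. Say that $(a,v)$ \emph{fails} if $\psi(v) \notin V_a(\{v' : \rho(v') \geq \rho(v)\})$. Let $\delta = 2^{-2\eta k}$ and $B = \{v : \Pr_a[(a,v)\text{ fails}] > \delta\}$. Assume that $B$ has measure greater than $\delta$. Partition it into sets $B_1,\ldots,B_{R+1}$ of equal measure such that, for $i<j$, the values of $\rho$ on $B_i$ are at least its values on $B_j$. Let $v_i = v_{B_i}$. The $R+1$ vectors $\psi(v_i)$ are linearly dependent, so some $\psi(v_j)$ lies in the span of the $\psi(v_i)$ with $i<j$. If $\psi(v_i) \in V_a(B_i)$ for all $i<j$, then $(a,v_j)$ does not fail. Hence (\ref{eq:block}) yields
\[ \Pr_a[(a,v_j)\text{ fails}] \leq R^2(R+1)\,2^{-8\eta k}/\delta \leq 2\cdot 2^{-3\eta k} \leq \delta, \]
which contradicts $v_j \in B$. So $B$ has measure at most $\delta$, and a random $(a,v)$ fails with probability at most $2\delta$.

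The probability of failure for at least one pair in the family is at most $2\delta\, 2^{\eta k} < 1/2$. By Lemma \ref{lem:fourier}, we also have $\Pr[|a^\top v| < 1/10] \leq 2/5$. We can therefore fix $(a,v^*)$ that fails for no pair and has $|a^\top v^*| \geq 1/10$. Let $u^* = u(v^*)$. For every $v$ we have $|2^{-k}a^\top u(v) - a^\top v| \leq k2^{-k}$, and in particular $2^{-k}|a^\top u^*| \geq 1/11$. Put $\alpha = a/(a^\top u^*)$. Then $\alpha^\top u^*=1$, and every $v$ with $|a^\top v|<2^{-k}$ satisfies
\[ |\alpha^\top u(v)| \leq 11(k+1)2^{-k} \leq 2^{-k/2}. \]
The result follows.
\end{proof}

\section{Polynomial lower bounds on rank}\label{sec:proof}

We will apply Theorem \ref{thm:span} with $\psi$ listing the low-degree monomials in the variables of the formulation. Recall that there are at most $(d+1)^j$ monomials of degree at most $j$ in $d$ variables. We start with linear formulations, for which $\rho$ will be the slack of an inequality. The next result concerns quadratic optimization over $k$ integer variables of $k$ bits each, and its bound is linear in $k$.

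\begin{thm}\label{thm:grid}
Let $k$ be sufficiently large. Let $P \subseteq \R^d$ be linear of size $N$, and let $\sigma : \R^d \to \R^{k\times k}$ be affine. Assume that for every $u \in U_k$ there is a mixed-integer point $\phi(u) \in P$ with $\sigma(\phi(u)) = uu^\top$. If all matrices in $\sigma(tLC^r(P))$ are positive semidefinite, then
\[ 2(1+rh)\log(N+1) > \eta k. \]
\end{thm}
\begin{proof}
Let $D = 1+rh$ and $R = (N+1)^{2D}$, and assume that $R \leq 2^{\eta k}$. Note that $N \leq R$ and $\epsilon_r \geq 1/R$. Write $P = \{x : g_i(x) \geq 0,\ i=1,\ldots,N\}$ with each $g_i$ affine. Let $\psi(u)$ be the vector of all monomials of degree at most $2D$ evaluated at $\phi(u)$. It is nonzero because of the constant monomial. Apply Theorem \ref{thm:span} to the $N$ pairs $(\psi, g_i\circ\phi)$ to obtain $\alpha$ and $u^*$. Put $x^* = \phi(u^*)$ and $\tau(x) = \alpha^\top\sigma(x)\alpha$. The function $\tau$ is affine, and $\tau(\phi(u)) = (\alpha^\top u)^2$. In particular, $\tau(x^*)=1$.

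Choosing a basis of each of the spans in Theorem \ref{thm:span}, we obtain sets $Y_1,\ldots,Y_N$, each consisting of at most $R$ mixed-integer points of $P$, with the following properties:
\begin{enumerate}
\item[(a)] every $y \in Y_i$ satisfies $0 \le \tau(y) \leq 2^{-k}$ and $g_i(y) \geq g_i(x^*)$;
\item[(b)] on polynomials of degree at most $2D$, evaluation at $x^*$ is a linear combination of the evaluations at the points of $Y_i$.
\end{enumerate}
Let $Y = Y_1\cup\cdots\cup Y_N$, so that $|Y| \leq R^2$. By (b), there is $\lambda \in \R^Y$ with
\begin{equation}\label{eq:interp}
p(x^*) = \sum_{y\in Y}\lambda_y\,p(y) \qquad\text{whenever } \deg p \leq 2D.
\end{equation}
Define $w_y = 2-\lambda_y$ for $y \in Y$.

We will now show that $w$ is a certificate of degree $D$. Let $Z \subseteq Y$ be nonempty, and let $p$ be a polynomial of degree at most $D$ that equals 1 on $Z$ and 0 on $Y\setminus Z$. Applying (\ref{eq:interp}) to $p^2-p$ shows that $p(x^*) \in \{0,1\}$. Applying it to $p$ and to $pg_i$ gives
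\[ w(Z) = 2|Z| - p(x^*) > 0 \qquad\text{and}\qquad \sum_{y\in Z}w_y\,g_i(y) = 2\sum_{y\in Z}g_i(y) - p(x^*)g_i(x^*). \]
As $Z \subseteq P$, the last expression is nonnegative if $p(x^*)=0$. If $p(x^*)=1$, then (b) implies that $p$ does not vanish on all of $Y_i$. In that case $Z$ contains a point of $Y_i$, and the expression is nonnegative by (a). Thus $g_i(\avg_w(Z)) \geq 0$ for every $i$, as required.

By Theorem \ref{thm:protect}, the point $\bar x = \epsilon_r\avg_w(Y) + (1-\epsilon_r)\cen(Y)$ belongs to $tLC^r(P)$. From (a) and (\ref{eq:interp}), and since $2R^2 2^{-k} \leq 1/2$, we get
\[ \tau(\avg_w(Y)) = \frac{2\sum_{y\in Y}\tau(y) - 1}{2|Y|-1} \leq -\frac1{4R^2}. \]
As $\tau(\cen(Y)) \leq 2^{-k}$, it follows that $\tau(\bar x) \leq -\frac1{4R^3} + 2^{-k} < 0$. So $\sigma(\bar x)$ is not positive semidefinite, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lp}]
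Let $k = \lfloor\sqrt n\rfloor$. Let $T$ be the $k\times n$ matrix that reads the first $k^2$ entries of a 0-1 vector as the binary digits of $k$ integers, so that $T\{0,1\}^n = U_k$. Each $\chi\chi^\top$ with $\chi \in \{0,1\}^n$ is a vertex of $\COR(n)$, and so it is the image of a mixed-integer point of $P$. Also, $T\sigma(x)T^\top$ is positive semidefinite whenever $\sigma(x)$ is. For large $n$, Theorem \ref{thm:grid} applies to the map $x \mapsto T\sigma(x)T^\top$ and gives the bound, because $h = 2Ct^3$. The remaining values of $n$ are covered by decreasing $c$, since $(1+rt^3)\log N \geq 1$.
\end{proof}

A semidefinite formulation can simply include all the inequalities used above. To deal with this, we multiply $(\alpha^\top u)^2$ by a nonnegative function of new variables that is hard for semidefinite programs. The product is tiny on the slab, and it equals the hard function at $u^*$.

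The \emph{positive semidefinite rank} of a nonnegative matrix $S$ is the least order of positive semidefinite matrices $\Lambda_i$ and $M_j$ with $S_{ij} = \tr(\Lambda_iM_j)$ for all $i,j$. The following is \cite[Main Theorem 2]{pp} with its two parameters set to $1/4$ and $1/8$. That theorem bounds the size of semidefinite programs certifying that $m/8$ equations are violated, and a factorization of the matrix $S+\frac18$ below is such a program.

\begin{prop}[\cite{pp}]\label{prop:pp}
There are constants $L$ and $0<\gamma\le 1$ such that the following holds for all sufficiently large $\ell$, with $m = L\ell$. There are a matrix $H \in \mathbb F_2^{m\times 3\ell}$ with three ones in each row and a vector $b \in \mathbb F_2^m$ such that the matrix
\[ S_{z'z} = \frac1m\big|\{j : (Hz)_j \neq (b+Hz')_j\}\big| - \frac14, \qquad z',z \in \{0,1\}^{3\ell}, \]
is nonnegative, and the matrix with entries $S_{z'z}+\frac18$ has positive semidefinite rank at least $2^{\gamma\ell}$.
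\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:sdp}]
As before, we may assume that $n$ is large. Put $k = \lceil 3\ell/\eta\rceil$ and $m = L\ell$, where $\ell$ is the largest integer for which $3\ell + 2m + (m+1)k^2 \leq n$. Then $\ell = \Omega(n^{1/3})$. Let $(P,I,\sigma)$ be the formulation, with $P = \{x : A(x)\succeq0\}$. Let $D = 1+rh$ and $R = (N+1)^{2D+1}$. It suffices to show that $R \geq 2^{\gamma\ell}$. Assume instead that $R < 2^{\gamma\ell}$, so that also $R \leq 2^{\eta k}$.

We first describe a face of $\COR(n)$. For $z \in \{0,1\}^{3\ell}$ and $u \in U_k$, let $\chi(z,u) \in \{0,1\}^n$ consist of the following entries, followed by zeros:
\begin{itemize}
\item the vector $z$ and the vector $\bar u \in \{0,1\}^{k^2}$ of binary digits of $u$;
\item for $j=1,\ldots,m$, the bits $\beta_j,\beta_j'$ determined by the integer equation $\sum_i H_{ji}z_i = \beta_j+2\beta_j'$;
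\item for $j=1,\ldots,m$, the vector $\bar u^j = \beta_j\bar u$.
\end{itemize}
The quadratic function
\[ G = \sum_j\Big(\sum_i H_{ji}z_i - \beta_j - 2\beta_j'\Big)^2 + \sum_{j,i}\big(\beta_j\bar u_i - 2\beta_j\bar u^j_i - 2\bar u_i\bar u^j_i + 3\bar u^j_i\big) \]
is nonnegative on $\{0,1\}^n$, and it vanishes exactly when the listed relations hold. Every quadratic function of a 0-1 vector $\chi$ is an affine function of $\chi\chi^\top$, so $G=0$ defines a face of $\COR(n)$.

For each $(z,u)$, choose a mixed-integer point $\phi(z,u) \in P$ with image $\chi(z,u)\chi(z,u)^\top$. Let $\psi_z(u)$ be the vector of all monomials of degree at most $2D+1$ evaluated at $\phi(z,u)$. Apply Theorem \ref{thm:span} to the $2^{3\ell} \leq 2^{\eta k}$ pairs $(\psi_z,0)$ to obtain $\alpha$ and $u^*$. Put
\[ x_z = \phi(z,u^*) \qquad\text{and}\qquad Y = \{\phi(z,u) : z \in \{0,1\}^{3\ell},\ u \in U_k,\ (\alpha^\top u)^2 \leq 2^{-k}\}. \]
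Then for every $z$ there is $\lambda^z \in \R^Y$ with
\begin{equation}\label{eq:interp2}
p(x_z) = \sum_{y\in Y}\lambda^z_y\,p(y) \qquad\text{whenever } \deg p \leq 2D+1.
\end{equation}

Let $\mathbf m(x)$ be the vector of monomials of degree at most $D$, and define
\[ \tilde A(x) = \begin{pmatrix}A(x)&0\\0&1\end{pmatrix}, \qquad M(x) = \mathbf m(x)\mathbf m(x)^\top\otimes\tilde A(x). \]
The matrix $M(x)$ has order at most $R$, its entries have degree at most $2D+1$, and it is positive semidefinite for $x \in P$. Consider the convex cone of all vectors $(\tr(\Lambda M(x_z)))_z$ with $\Lambda\succeq0$. This cone is closed: we may restrict $\Lambda$ to the range of $\sum_zM(x_z)$, and then a bound on the vector gives a bound on $\tr\Lambda$. Since $R<2^{\gamma\ell}$, Proposition \ref{prop:pp} implies that for some $z'$ the vector $(S_{z'z}+\frac18)_z$ is not in the cone. A separating hyperplane yields numbers $\mu_z$ with
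\begin{equation}\label{eq:mu}
\sum_z\mu_zM(x_z)\succeq0 \qquad\text{and}\qquad \sum_z\mu_z\big(S_{z'z}+\tfrac18\big)<0.
\end{equation}

We next define the inequality that will be violated. Since $\beta_j = (Hz)_j$, we can write $S_{z'z} = s_0+\sum_js_j\beta_j$ with coefficients independent of $z$. We can also write $\alpha^\top u = \bar\alpha^\top\bar u$ for a fixed vector $\bar\alpha$. Hence
\[ S_{z'z}\,(\alpha^\top u)^2 = (\bar\alpha^\top\bar u)\Big(s_0\,\bar\alpha^\top\bar u+\sum_js_j\,\bar\alpha^\top\bar u^j\Big). \]
The right-hand side is quadratic in $\chi$, so it defines an affine function of $\chi\chi^\top$ that is nonnegative on the face $G=0$. Let $\tau$ be the composition of this function with $\sigma$. Then $\tau(x_z) = S_{z'z}$ for all $z$, and $0\le\tau(y) \leq 2^{-k}$ for all $y \in Y$.

Let $w^0 = \sum_z\mu_z\lambda^z$. By (\ref{eq:interp2}) and (\ref{eq:mu}),
\[ \sum_{y\in Y}w^0_yM(y)\succeq0 \qquad\text{and}\qquad \sum_{y\in Y}w^0_y\big(\tau(y)+\tfrac18\big)<0. \]
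Define $w_y = w^0_y+\theta$, where $\theta>0$ is small enough that the strict inequality also holds for $w$. We claim that $w$ is a certificate of degree $D$. Let $Z\subseteq Y$ be nonempty, and let $p$ be a polynomial of degree at most $D$ that equals 1 on $Z$ and 0 on $Y\setminus Z$. Evaluating the first tensor factor of $M$ at the coefficient vector of $p$, we get
\[ \sum_{y\in Z}w^0_y\tilde A(y) = \sum_{y\in Y}w^0_y\,p(y)^2\tilde A(y)\succeq0. \]
The last diagonal entry shows that $w(Z) \geq \theta|Z|>0$. The other block, together with $A(y)\succeq0$ for $y \in Z$, shows that $A(\avg_w(Z))\succeq0$. This proves the claim.

By Theorem \ref{thm:protect}, the point $\bar x = \epsilon_r\avg_w(Y)+(1-\epsilon_r)\cen(Y)$ belongs to $tLC^r(P)$, and so $\sigma(\bar x) \in \COR(n)$. As $\bar x \in \aff(Y)$, its image lies on the face $G=0$, which implies $\tau(\bar x)\geq0$. However, $\tau(\avg_w(Y))<-\frac18$ and $\epsilon_r\geq1/R$, so that $\tau(\bar x) < -\frac1{8R}+2^{-k}<0$. This contradiction completes the proof.
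\end{proof}

\end{document}
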